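# Myerson Interaction in Large Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Myerson interaction index (MII) of smooth vector measure games with a large number $n$ of players. The communication graph is random, with prescribed degrees between 3 and a fixed bound. We obtain the asymptotic MII of a typical pair, and of a typical coalition of any fixed size $k$ when the derivatives of orders $2,\dots,k-1$ of the game vanish at the origin. For symmetric games on random $d$-regular graphs we determine the whole matrix of pairwise interactions, with a polynomially small mean error per entry. If such a game has a positive second derivative, interaction is not monotone in distance. Almost all neighbours are complements. At each distance between a constant and $\log_{d-1}n-2\log_{d-1}\log_{d-1} n-O(1)$, almost all pairs are substitutes. A typical pair, which lies farther apart, is again complementary, and more so than under unrestricted communication.

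## 1 Introduction

Whether two agents are complements or substitutes is a basic question about any cooperative situation. The interaction index of Grabisch and Roubens (1999), which builds on Owen (1972), answers it when every coalition can form. Myerson (1977) modelled the case in which cooperation has to follow the links of a graph, and Gómez et al. (2003) used his value to measure centrality in social networks.

These two lines of work have recently been joined. Bui et al. (2024) proposed a Myerson–Taylor index for explaining graph neural networks. González-Ortega, Molina and Tejada (2026) characterised the Myerson interaction index and defined *network-induced interaction* as its difference from the unrestricted index. They computed it for the messages game on five players, where linked pairs gain interaction and all other pairs lose it. They left large player sets for future research.

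For large graphs, the available work is algorithmic. The Myerson value can be computed by enumerating connected coalitions (Skibski et al., 2019), sampled (Tarkowski et al., 2020), or truncated to neighbourhoods (Chen et al., 2019). These methods do not tell us which pattern of complementarities a large network creates. To our knowledge, no limit theorem for Myerson interaction has been published.

The aim of this paper is to find that pattern for smooth vector measure games on random graphs with bounded degrees, all at least 3. Theorem 1 gives the interaction of a typical pair and, under a flatness condition at the origin, of a typical larger coalition. The formula separates the derivatives of the game from quantities that depend only on the network and the players' resources. For symmetric games on random regular graphs, Theorem 2 gives

$$MI^{v,\Gamma}(\{i,j\})\approx J+n\sum_{r\ge1}\kappa_rA_r(i,j),$$

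where $A_r$ counts non-backtracking walks of length $r$, and $J$ and $\kappa_r$ are explicit integrals. Theorem 3 finds the signs of these coefficients when the game has a positive second derivative. For the messages game and degree at least 4, it turns the small-network picture around. Almost all pairs gain from the network, and the losers are a vanishing minority at intermediate distances.

The proofs rest on site percolation. We use the description of the giant component by Fountoulakis (2007) and Janson (2009), and exploration martingales of the kind used by Nachmias and Peres (2010). Non-backtracking walks are familiar in this context (Kühn and Rogers, 2017). A law of large numbers for the giant component is not enough here, because the interaction of $k$ distant players is $n^{k-1}$ times smaller than a Myerson value. Moreover, the index integrates across the percolation threshold, where local approximations fail. We control that region by a diagrammatic bound in the spirit of Aizenman and Newman (1984).

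Section 2 fixes the model. Section 3 proves the limit theorems, and Section 4 derives their consequences for network-induced interaction. Section 5 concludes. Two percolation estimates are proved in the Appendix.

## 2 Preliminaries

### 2.1 Coalitional games and interaction

Let $N=\{1,\dots,n\}$. For a function $u$ on $2^N$ and $S,X\subseteq N$, put

$$\delta_Su(X)=\sum_{L\subseteq S}(-1)^{|S\setminus L|}u\big((X\setminus S)\cup L\big).$$

Throughout, $X$ is a random coalition in which each player is *present* independently with probability $p$. We write $\mathbb E_p$ for expectation over $X$ alone, and $\mathbb E,\mathbb P$ when all randomness is included. The weights of the Shapley interaction index are beta integrals, so (Owen, 1972; Grabisch et al., 2000)

$$SI^u(S)=\int_0^1\mathbb E_p\,\delta_Su(X)\,dp.\tag{1}$$

Given a graph $\Gamma$ on $N$, the *clusters* of $X$ are the connected components of the subgraph it induces. The cluster of $x$ is $C(x)$, which is empty if $x\notin X$. The restricted game $v^\Gamma(X)$ is the sum of $v(C)$ over the clusters of $X$. The MII and the network-induced interaction are

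$$MI^{v,\Gamma}=SI^{v^\Gamma},\qquad NI^{v,\Gamma}=MI^{v,\Gamma}-SI^v.$$

Two players are *complements* if their MII is positive, and *substitutes* if it is negative.

Our games are finite versions of the vector measure games of Aumann and Shapley (1974).

**Definition 1 (Smooth game).** Fix $g\in C^\infty([0,1]^m)$ with $g(0)=0$. Given resources $w_i\in[0,1]^m$, let $w(S)=\sum_{i\in S}w_i$ and

$$v(S)=n^2g\big(w(S)/n\big).$$

The game is *symmetric* if $m=1$ and all $w_i=1$. It is *$k$-flat* if all partial derivatives of $g$ of order less than $k$ vanish at $0$.

Additive games do not affect interactions of order at least two. We therefore always normalise $\nabla g(0)=0$, so that **every smooth game is 2-flat**. The messages game $v(S)=|S|(|S|-1)$ corresponds to $g(x)=x^2$.

We regard $g^{(k)}(x)$ as a $k$-linear form. For $|S|=k\ge2$, formula (1) and the law of large numbers give

$$n^{k-2}SI^v(S)=\int_0^1g^{(k)}\big(p\,w(N)/n\big)[w_i:i\in S]\,dp+o(1).\tag{2}$$

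### 2.2 Random graphs

Fix $D$ and degrees $3\le d_i\le D$ with even sum $M$. In the *configuration model*, player $i$ has $d_i$ half-edges, and $\Gamma$ is formed by pairing all half-edges uniformly at random. Loops and parallel edges are kept, since they do not affect $v^\Gamma$.

Conditioned on being simple, $\Gamma$ is uniform among graphs with these degrees. This event has probability bounded away from zero (see Janson, 2009). Hence Theorems 2 and 3 below also hold for uniformly random simple regular graphs.

We take $n$ large. Positive constants $K,c$ may change from line to line, and depend only on $D$, $g$ and the order $k$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

### 2.3 The limiting tree

Let $T$ be the following random tree, whose nodes are labelled by players. The root has a uniform label $i$ and $d_i$ children. Every other node independently has label $j$ with probability $d_j/M$, and then has $d_j-1$ children. Nodes carry the resources of their labels.

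We explore $\Gamma$ by pairing half-edges one at a time. A *collision* occurs when a new edge ends at a player already seen. In the first $M/4$ steps, each step hits a given player with conditional probability at most $K/n$. Thus an exploration of $t$ steps from uniformly chosen players has no collision, and can be coupled to agree with explorations of independent copies of $T$, except with probability $Kt^2/n$.

Define

$$\varphi(x)=\frac1M\sum_id_ix^{d_i-1},\qquad \psi(x)=\frac{1-\varphi(x)}{1-x},\qquad p_c=\frac1{\psi(1)}\in\Big[\frac1D,\frac12\Big].$$

Here $\psi$ is a polynomial with $1+x\le\psi(x)\le(1-x)^{-1}$ and $1\le\psi'\le D^2$ on $[0,1)$.

Let the nodes of $T$ be present independently with probability $p$. A *branch* is the cluster of a non-root node within its subtree of descendants. It is finite with probability $q=q(p)$, where $q=1$ for $p\le p_c$ and $p\psi(q)=1$ for $p>p_c$. In the latter range, $c\le -q'\le K$. The expected resources of the root, counted when its cluster is infinite, are

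$$\theta(p)=\frac pn\sum_i(1-q^{d_i})\,w_i.$$

The number $Z$ of nodes inspected in exploring a branch is the hitting time of $0$ for a random walk started at $1$. Its steps are bounded, are at least $-1$, and have mean $p/p_c-1$. Hoeffding's inequality gives

$$\mathbb P(t\le Z<\infty)\le K(p-p_c)^{-2}e^{-c(p-p_c)^2t}\qquad(p\ne p_c).\tag{3}$$

For $p\in[p_c/2,3/4]$, the walk is at any given point at time $u$ with probability at most $Ku^{-1/2}$. The hitting time formula (Dwass, 1969) gives $\mathbb P(Z=u)\le Ku^{-3/2}$, and hence

$$\mathbb P(Z\ge t)\le K\big((p-p_c)_++t^{-1/2}\big).\tag{4}$$

**Definition 2 (Brokered resources).** If all branches at the root are finite, put $Y=0$. Otherwise, let $Y$ be the total resources of the root and of its finite branches. The *brokered resources* of the root are $a(T,p)=\mathbb E_pY$.

Thus $a(T,p)$ is what the root is expected to connect to infinity by joining. For $p>p_c$ we have

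$$\mathbb E\,a(T,p)=\theta'(p),\qquad|\theta'(p)|\le K.\tag{5}$$

Indeed, let $\xi$ be the expected resources of a branch, counted only when it is finite. Then $\xi=\frac pM\sum_jd_jq^{d_j-1}w_j+p\varphi'(q)\xi$, and

$$\mathbb E\,Y=\frac1n\sum_i(1-q^{d_i})w_i+\frac Mn(1-\varphi(q))\,\xi.$$

This equals $\theta'$, because $-q'=(1-\varphi(q))/(1-p\varphi'(q))$.

## 3 Myerson Interaction Index in large networks

We split the integral (1) into a window around $p_c$ and its complement. Fix $k\ge2$ and a coalition $S$ with $|S|=k$.

### 3.1 The critical window

Put $\varepsilon=\max\{|p-p_c|,n^{-1/3}\}$ and $\Lambda=\varepsilon^3n\ge1$.

**Lemma 1.** *Let $x,y$ be players.*

*(i) For every $p$ and every $t\ge\varepsilon^{-2}$,*
$$\mathbb P\big(C(x)\neq C(y),\ |C(x)|\ge t,\ |C(y)|\ge t\big)\le K\varepsilon^{-2}e^{-c\varepsilon^2t}.$$

*(ii) There is a constant $K_0\ge 1$ such that $\mathbb P(|C(x)|\ge t)\le Ke^{-ct^3/n^2}$ whenever $p\in[p_c/2,3/5]$ and $t\ge K_0\varepsilon n$.*

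**Lemma 2.** *Let $p\in[p_c/2,3/5]$. Fix integers $t_0,\dots,t_h\ge2$ and put $\sigma=\sum_{l\ge1}(t_l-1)$. Then*

$$\mathbb E\sum_{C_0,\dots,C_h}\ \prod_{l=0}^h\Big(\frac{|C_l|}n\Big)^{t_l}\le K\varepsilon^{-1/2}\,\varepsilon^{t_0+\dots+t_h}\Lambda^{-\sigma}.$$

*The sum is over tuples of distinct clusters in which $C_0$ has maximal size, and $K$ may depend on the $t_l$.*

*Proof.* See Appendix A. ∎

**Proposition 1.** *If $v$ is $k$-flat and $p\in[p_c/2,3/5]$, then*

$$\mathbb E\,|\delta_Sv^\Gamma(X)|\le Kn^{2-k}\varepsilon^{-1/2}.$$

*Proof.* The derivative depends only on $X\setminus S$, and $\mathbb P(X\cap S=\emptyset)\ge(2/5)^k$. It suffices to bound its expectation on the event $X\cap S=\emptyset$.

**Step 1: dividends.** Call *atoms* the clusters adjacent to $S$ and the singletons of $S$. There are at most $(D+1)k$ of them. For a nonempty family $\mathcal B$ of atoms, let

$$\Delta(\mathcal B)=\sum_{\mathcal B'\subseteq\mathcal B}(-1)^{|\mathcal B\setminus\mathcal B'|}\,v\Big(\bigcup\mathcal B'\Big).$$

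For $L\subseteq S$, let $\chi_{\mathcal B}(L)$ indicate that $\bigcup\mathcal B$ lies in one cluster of $X\cup L$. Möbius inversion in each cluster gives

$$\delta_Sv^\Gamma(X)=\sum_{|\mathcal B|\ge2}\Delta(\mathcal B)\,\delta_S\chi_{\mathcal B}.$$

Single atoms drop out because $k\ge2$.

The dividend $\Delta(\mathcal B)$ is a mixed difference of $n^2g$ of order $|\mathcal B|$ at the origin. By flatness, $|g^{(j)}(x)|\le K|x|^{k-j}$ for $j\le k$. Give one *mark* to each atom of $\mathcal B$, and a further $(k-|\mathcal B|)_+$ marks to the largest. There are then at least $k$ marks, and

$$|\Delta(\mathcal B)|\le Kn^2\prod_{A\in\mathcal B}(|A|/n)^{\text{marks of }A}.$$

**Step 2: diagrams.** Form a bipartite graph between the members of $S$ and the following *wires*:

- each cluster adjacent to $S$, with its marks, joined to the members adjacent to it;
- one wire for each adjacent pair of members, joined to both;
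- for each $\{i\}\in\mathcal B$, a pendant wire joined to $i$ and carrying the marks of $\{i\}$.

Let $t(\omega)$ be the degree of the wire $\omega$ plus its number of marks. Discard wires with $t(\omega)=1$, which are unmarked leaves. Then $\chi_{\mathcal B}(L)=1$ exactly when the marked wires are connected using only members of $L$.

Suppose $\delta_S\chi_{\mathcal B}\ne0$. Then $\chi_{\mathcal B}$ depends on every member of $S$, so every member lies on a path between two marked wires. In particular, every member has degree at least 2.

Now delete any one wire $\omega_0$. Every member remains connected to a marked wire, along one of the two sides of its path. A remaining component with $k'$ members and $c'$ wires therefore has at least one mark and at least $k'+c'-1$ edges. Consequently,

$$\sum_\omega t(\omega)\ge3k,\qquad\sum_{\omega\ne\omega_0}(t(\omega)-1)\ge k.\tag{6}$$

**Step 3: expectation.** Condition on $X$ and on the edges between present players. This determines the clusters. Except with probability $e^{-cn}$, absent players own at least $cn$ half-edges. The exceptional event is harmless, since $|v^\Gamma|\le Kn^2$.

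The conditional law of the remaining pairing is invariant under permutations of the absent players' half-edges, as in Janson (2009). Hence any bounded number $s$ of prescribed pairs, each involving a half-edge of $S$, occur together with probability at most $(K/n)^s$. A cluster $C$ has at most $D|C|$ half-edges.

Combining this with Step 1, and apart from an overall factor $Kn^2$, a cluster wire contributes $(|C|/n)^{t(\omega)}$. Any other wire contributes

$$n^{1-t(\omega)}\le\varepsilon^{t(\omega)}\Lambda^{1-t(\omega)}.$$

Sum over the clusters by Lemma 2, taking the largest cluster wire, if there is one, as $\omega_0$. By (6), each of the boundedly many diagrams contributes at most

$$Kn^2\varepsilon^{-1/2}\varepsilon^{3k}\Lambda^{-k}=Kn^{2-k}\varepsilon^{-1/2}.\qquad∎$$

### 3.2 Outside the window

Let $n^{-1/100}\le\eta\le(\log n)^{-2/5}$ and $\ell=\lceil\eta^{-5}\rceil$. Call $p$ *regular* if $|p-p_c|\ge\eta$ and $n^{-k-1}\le p\le1-n^{-k-1}$. For a $k$-flat game, Proposition 1 and the bound $|v^\Gamma|\le Kn^2$ give

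$$\int_{p\text{ not regular}}\mathbb E\,|\delta_Sv^\Gamma(X)|\,dp\le Kn^{2-k}\eta^{1/2}.\tag{7}$$

A cluster is *large* if it has more than $\ell$ players, and *small* otherwise. Let $W(X)$ be the total resources in large clusters. Two members of $S$ are *linked* if they are adjacent, or are both adjacent to one small cluster of $X\setminus S$. This relation splits $S$ into $\nu$ connected *groups*. Below, all derivatives of $W$ are evaluated at $X\setminus S$.

**Proposition 2.** *For $1\le h\le k$ we have $\mathbb P(\nu=h)\le K(\ell/n)^{k-h}$. For regular $p$, the following hold outside an event of uniformly negligible probability.*

*(i) $|\delta_Sv^\Gamma|\le Kn^2(\ell/n)^\nu$.*

*(ii) If $\nu=k$, then $n^{k-2}\delta_Sv^\Gamma=g^{(k)}(\theta)[\delta_iW:i\in S]+O(\ell^kn^{-1/3})$.*

*(iii) If $k=2$, then $\delta_Sv^\Gamma=n\nabla g(\theta)\cdot\delta_SW+O(\ell n^{2/3})$.*

*Proof.* Treat $S$ as absent and explore from each of its half-edges, until the cluster reached is exhausted or found to be large. This takes at most $K\ell$ steps. If $\nu=h$, at least $k-h$ steps hit $S$. This proves the first assertion.

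Let $p$ be regular. Since $\eta^2\ell\ge(\log n)^{6/5}$, Lemma 1(i) shows that two large clusters exist with negligible probability. By (3) and the tree coupling, $\mathbb EW/n=\theta+O(\ell^2/n)$.

Changing one player's presence, or switching two pairs of half-edges, changes $W$ by at most $K\ell$. Azuma's inequality (see Wormald, 1999, for pairings) then gives $|W/n-\theta|\le n^{-1/3}$, except with negligible probability. Forcing the states of the members of $S$ multiplies probabilities by at most $n^{k(k+1)}$. So we may assume both properties for all the coalitions $(X\setminus S)\cup L$ with $L\subseteq S$. On these coalitions,

$$v^\Gamma=n^2g(W/n)+V,$$

where $V$ is the total worth of the small clusters.

Add $L$ to the small clusters of $X\setminus S$. Each resulting component that meets $L$ involves only one group. It becomes part of a large cluster exactly when it has more than $\ell$ players or is adjacent to a large cluster of $X\setminus S$. Writing $S_1,\dots,S_\nu$ for the groups, it follows that

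$$W\big((X\setminus S)\cup L\big)=W(X\setminus S)+\sum_{h=1}^\nu W_h(L\cap S_h),\qquad W_h(\emptyset)=0,\quad|W_h|\le K\ell.$$

The same decomposition holds for $V$, with terms bounded by $K\ell^2$.

Thus $\delta_SV=0$ if $\nu\ge2$, and $|\delta_SV|\le K\ell^2$ otherwise. Also, $\delta_S\,g(W/n)$ is a signed sum of boundedly many mixed differences of $g$ of order $\nu$, with increments $W_h/n$. This proves (i). If $\nu=k$, there is a single such difference, with increments $\delta_iW/n$, which gives (ii). A first-order Taylor expansion gives (iii). ∎

### 3.3 Typical coalitions

Let $S=\{i_1,\dots,i_k\}$ now be uniformly random and independent of $\Gamma$. Put $R=\lfloor(\log n)^{9/10}\rfloor$. The balls of radius $R+1$ around the $i_h$ contain $n^{o(1)}$ players. By Section 2.3, we can couple $(\Gamma,S)$ with independent copies $T_1,\dots,T_k$ of $T$ so that, with probability tending to one, these balls are disjoint and agree with those of the trees. Call this event $\mathcal S$.

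**Theorem 1.** *Let $k\ge2$, let $v$ be a $k$-flat smooth game, and let $\Gamma$ be the configuration model with degrees in $[3,D]$. Under the above coupling,*

$$n^{k-2}MI^{v,\Gamma}(S)-\int_{p_c}^1g^{(k)}(\theta(p))\big[a(T_1,p),\dots,a(T_k,p)\big]\,dp\longrightarrow0$$

*in probability. In particular, for a symmetric $k$-flat game on a random $d$-regular graph,*

$$n^{k-2}MI^{v,\Gamma}(S)\longrightarrow\int_{p_c}^1g^{(k)}(\theta(p))\,\theta'(p)^k\,dp\quad\text{in probability.}$$

Compare this with (2). The network replaces the diagonal by the curve $\theta$, and each player's own resources by the resources it brokers.

*Proof.* Take $\eta=(\log n)^{-2/5}$ and $\zeta=\ell^{-k-1}$. By (7), non-regular $p$ contribute $o(1)$ in mean to $n^{k-2}MI^{v,\Gamma}(S)$. By Proposition 2(i) and the bound on $\mathbb P(\nu=h)$, regular $p>1-\zeta$ contribute at most $K\zeta\ell^k=o(1)$. By (5) and independence of the trees, these ranges also contribute $o(1)$ in mean to the limiting integral. Fix a regular $p\le1-\zeta$.

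Let $\mathcal M$ be the event that some cluster of $X\setminus S$ adjacent to $S$ has size in $(R,\ell]$. By (3), the expected proportion of players in clusters of such size is at most

$$\rho=K\eta^{-2}e^{-c\eta^2R}+K\ell^2/n.$$

Since $\eta^2R$ is of order $(\log n)^{1/10}$, $\rho$ is smaller than every power of $1/\ell$.

Given $\Gamma$ and $X$, we count coalitions of absent players that have $h$ groups and satisfy $\mathcal M$. Choose a member adjacent to a cluster of size in $(R,\ell]$. Then choose one member of each other group, in at most $n^{h-1}$ ways. Each remaining member has at most $K\ell$ choices. Since $\mathbb P(X\cap S=\emptyset)\ge\zeta^k$, we obtain

$$\mathbb P(\mathcal M,\ \nu=h)\le K\zeta^{-k}\rho\,(\ell/n)^{k-h}.\tag{8}$$

For $i\in S$, put $Y_i=0$ if all clusters of $X\setminus S$ adjacent to $i$ have at most $R$ players. Otherwise, let $Y_i$ be $w_i$ plus the resources of the adjacent clusters with at most $R$ players. On $\mathcal S\setminus\mathcal M$ we have $\nu=k$ and $\delta_iW=Y_i$. Proposition 2 and (8) give

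$$\mathbb E\Big[\big|n^{k-2}\delta_Sv^\Gamma-g^{(k)}(\theta)[Y_i:i\in S]\big|\,;\,\mathcal S\Big]\le K\ell^kn^{-1/3}+K\ell^{2k}\zeta^{-k}\rho=o(1),$$

uniformly in $p$.

On $\mathcal S$, the $Y_i$ depend on disjoint balls, so they are independent under $\mathbb E_p$. By multilinearity, we may replace each by its mean, computed in the corresponding tree. There it differs from the variable $Y$ of Definition 2 only if a finite branch has more than $R$ nodes. By (3), the mean absolute difference is smaller than every power of $1/\ell$. Replacing the means by $a(T_h,p)$, which vanishes for $p<p_c$, and integrating proves the first claim.

In the regular symmetric case, all the trees are the same up to labels, so $a(T,p)=\theta'(p)$ by (5). ∎

### 3.4 The matrix of pairwise interactions

Let now $v$ be symmetric, let all degrees equal $d\ge3$, and put $b=d-1$. The supercritical range is parametrised by $q\in(0,1)$:

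$$p=\frac{1-q}{1-q^b},\qquad\theta=p(1-q^d),\qquad z:=pq^{b-1}=\frac{q^{b-1}}{1+q+\dots+q^{b-1}}.$$

The inequality of arithmetic and geometric means gives

$$bz\le q^{(b-1)/2}.\tag{9}$$

Define

$$J=\int_{p_c}^1g''(\theta)\,\theta'(p)^2\,dp,\qquad\kappa_r=\int_0^1g'(\theta)\,z^{r-1}\Big[2q^b-(r-1)(1-q^{b-1})\Big]dq.$$

Let $A_r(i,j)$ be the number of non-backtracking walks of length $r$ from $i$ to $j$. By symmetry, $\mathbb EA_r(i,j)\le db^{r-1}/(n-1)$ for $i\ne j$.

**Theorem 2.** *Let $v$ be a symmetric smooth game and $\Gamma$ a random $d$-regular graph, with $d\ge3$ fixed. For any two players $i\ne j$,*

$$\mathbb E\,\Big|MI^{v,\Gamma}(\{i,j\})-J-n\sum_{r\ge1}\kappa_rA_r(i,j)\Big|\le Kn^{-1/200}.$$

*Proof.* Take $\eta=n^{-1/100}$, so that $\ell\le2n^{1/20}$, and let $p$ be regular. If $\nu=2$, then $\delta_{ij}W=0$. Also $\mathbb P(\nu=1)\le K\ell/n$. Hence Proposition 2 gives

$$\mathbb E\,\big|\delta_{ij}v^\Gamma-g''(\theta)\,\delta_iW\,\delta_jW-ng'(\theta)\,\delta_{ij}W\big|\le K\ell^2n^{-1/3}.\tag{10}$$

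**Step 1: the product term.** The value $\delta_iW$ is computed by a search of at most $K\ell$ steps. It explores each cluster adjacent to $i$ until that cluster is exhausted or found to be large. The same search defines $\delta_oW$ at a node $o$ of the $d$-regular tree. There $\delta_oW=Y$ unless a finite branch has more than $(\ell-1)/d$ nodes. By (3) and (5), its mean is $\theta'$ up to a negligible error.

For fixed $\Gamma$, the searches from $i$ and $j$ can be coupled with independent searches in the tree until the first collision. Averaged over $\Gamma$, a collision has probability at most $K\ell^2/n$. Therefore

$$\mathbb E\,\big|\mathbb E_p[\delta_iW\,\delta_jW]-\theta'^2\big|\le K\ell^4/n.\tag{11}$$

**Step 2: lifting the mixed term.** We have $\delta_{ij}W=0$ unless the search from $i$ inspects $j$. For each inspected $j$, repeat the search with the state of $j$ reversed. This extended search has at most $K\ell^2$ steps and computes $\delta_{ij}W$ for every $j\ne i$. It also shows that $\sum_j|\delta_{ij}W|\le K\ell^2$.

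Identify the tree with the non-backtracking walks from $i$, and project each walk to its endpoint. Until a collision, the extended search in $\Gamma$ can be coupled to be the projection of the one in the tree. Let $\alpha_r^\ell=\mathbb E_p\delta_{oo'}W$ for tree nodes $o,o'$ at distance $r$. For fixed $\Gamma$ we obtain

$$\sum_{j\ne i}\Big|\mathbb E_p\delta_{ij}W-\sum_r\alpha_r^\ell A_r(i,j)\Big|\le K\ell^2\,\mathbb P_p(\text{collision}).$$

The mean of the right side is at most $K\ell^6/n$. By symmetry among the players $j$,

$$n\,\mathbb E\,\Big|\mathbb E_p\delta_{ij}W-\sum_r\alpha_r^\ell A_r(i,j)\Big|\le K\ell^6/n.\tag{12}$$

**Step 3: the computation in the tree.** Since $g'(0)=0$, we need only consider $p\ge p_c+\eta$. Define $\alpha_r$ like $\alpha_r^\ell$, with "large" meaning "infinite", and put $s=r-1$.

In both versions, the mixed derivative vanishes unless the $s$ nodes between $o$ and $o'$ are present and their $s(b-1)$ side branches are finite. This event has probability $z^s$. A branch conditioned to be finite is distributed as a branch with parameter $z$, and has mean size $z/(1-bz)$. So, on this event, the middle cluster has mean size $s(1-z)/(1-bz)$.

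Call an endpoint *anchored* if one of its $b$ outer branches is infinite. This has probability $1-q^b$. There are three cases for the mixed derivative.

- If neither endpoint is anchored, it is $0$.
- If exactly one is anchored, it counts the other endpoint and that endpoint's outer branches. Its conditional mean is $1/(1-bz)$.
- If both are anchored, either one connects the middle cluster to infinity. The derivative is minus the size of that cluster.

Using $(1-q^b)(1-z)=1-q^{b-1}$ and $-q'=(1-q^b)/(1-bz)$, we find

$$\alpha_r=\frac{z^s(1-q^b)}{1-bz}\Big[2q^b-s(1-q^b)(1-z)\Big]=-q'(p)\,z^s\Big[2q^b-s(1-q^{b-1})\Big].$$

Thus $\kappa_r=\int_{p_c}^1g'(\theta)\alpha_r\,dp$.

Next we show that $\sum_rb^r|\alpha_r^\ell-\alpha_r|$ is negligible. Both derivatives are bounded by a constant times the total size of the path and its finite branches. They agree if this size is at most $\ell$. By (9), $bz\le1-c\eta$, so terms with $r>\eta^{-2}$ are bounded by $K(r/\eta)e^{-c\eta r}$, and their sum is negligible. For $r\le\eta^{-2}$, disagreement requires a finite branch with at least $c\ell/r\ge c\eta^{-3}$ nodes. By (3) at parameter $z$, this has conditional probability at most $K\eta^{-4}e^{-c/\eta}$. The Cauchy–Schwarz inequality and $(bz)^s\le1$ complete the bound.

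**Step 4: integration.** By (9), and since $|g'(\theta)|\le K(1-q)$,

$$\sum_rb^r|g'(\theta)\alpha_r|\le K(1-q)\sum_{s\ge0}q^{s(b-1)/2}\big(1+s(1-q)\big)\le K.$$

Hence non-regular $p$ contribute at most $K\eta$ in mean to $J+n\sum_r\kappa_rA_r(i,j)$. Integrating (10)–(12) over regular $p$ and adding (7) gives a total error of at most $K\eta^{1/2}$. ∎

## 4 Network-induced interaction

A network without cutnodes can only redistribute pairwise interaction.

**Proposition 3.** *For every game $v$ and every connected graph $\Gamma$,*

$$\sum_{\{i,j\}}NI^{v,\Gamma}(\{i,j\})=\frac12\sum_i\big(v(N\setminus i)-v^\Gamma(N\setminus i)\big).$$

*In particular, the sum is zero if $\Gamma$ has no cutnode.*

*Proof.* Let $u=v^\Gamma-v$ and $F(p)=\mathbb E_pu(X)$. Then $F''=2\sum_{\{i,j\}}\mathbb E_p\delta_{ij}u$, so by (1) the left side is $(F'(1)-F'(0))/2$. Now $F'(0)=\sum_iu(i)=0$ and $F'(1)=\sum_i(u(N)-u(N\setminus i))$, with $u(N)=0$. ∎

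Random regular graphs of degree at least 3 have no cutnode with probability tending to one (see Wormald, 1999). The next result identifies who gains and who loses. A property holds for *almost all* pairs in a class if the proportion of exceptions in that class tends to zero in probability.

**Theorem 3.** *Let $v$ be a symmetric smooth game with $g''>0$ on $[0,1]$. Let $\Gamma$ be a random $d$-regular graph, with $d\ge3$ fixed and $b=d-1$.*

*(i) We have $J>\int_0^1g''=\lim_n SI^v(\{i,j\})$ and $\kappa_1>0$. As $r\to\infty$,*

$$\kappa_r\sim-\frac{8d\,g''(0)}{(d-2)^2}\cdot\frac1{r^2b^r}.$$

*(ii) For the messages game, $\kappa_r<0$ for every $r\ge2$ if $d\ge4$, and for every $r\ge3$ if $d=3$.*

*(iii) If $r=r(n)\ge1$ and $b^r=o(n)$, then almost all pairs at distance $r$ satisfy*

$$MI^{v,\Gamma}(\{i,j\})=J+n\kappa_r+o\Big(1+\frac n{r^2b^r}\Big).$$

*Proof.* Write $s=r-1$ and $\sigma(q)=1+q+\dots+q^{b-1}$.

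(i) Since $\sigma\le b$, we have $1-bz\le1-q^{b-1}\le(b-1)(1-q)$. Hence

$$\theta'=1-q^d+\frac{d\,q^b(1-q)}{1-bz}>1\qquad(0<q<1).$$

Therefore $J>\int_{p_c}^1 g''(\theta)\theta'\,dp=\int_0^1g''$, which is the limit in (2). The integrand of $\kappa_1$ is positive.

Substitute $q=1-2y/((b-1)s)$ in $\kappa_r$. As $s\to\infty$, we have $(bz)^s\to e^{-y}$, the bracket tends to $2-2y$, and $s\,g'(\theta)\to2d\,g''(0)\,y/(b(b-1))$. By (9), the rescaled integrand is dominated by $Ky(1+y)e^{-y}$. The asymptotic formula follows from $\int_0^\infty ye^{-y}(2-2y)\,dy=-2$.

(ii) Put $u=s(b-1)+1$. Then

$$\kappa_r=2\int_0^1f(q)(1-q)q^{u-1}\beta(q)\,dq,\qquad f=\frac{1+q\sigma}{\sigma^{s+1}},\quad\beta=2q^b-s(1-q^{b-1}).$$

For $s\ge1$, the function $f$ is strictly decreasing. Indeed, $\sigma$ increases, and the derivative of $(1+q\sigma)/\sigma^2$ has the sign of

$$\sigma(\sigma-q\sigma')-2\sigma'\le\sigma-2\sigma'<0.$$

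The function $\beta$ increases from $-s$ to $2$. If $q_0$ is its zero, then

$$\frac{\kappa_r}{2f(q_0)}<\int_0^1(1-q)q^{u-1}\beta\,dq=-\frac{b\,\big(u^2+(b-4)u-b-1\big)}{u(u+1)(u+b-1)(u+b)(u+b+1)}.$$

For $b\ge3$ we have $u\ge b$, so the quadratic is at least $2b^2-5b-1>0$. For $b=2$ it equals $(u-3)(u+1)$, which is non-negative when $s\ge2$.

(iii) Choose $i$ uniformly, and then a uniform non-backtracking walk $\mu$ of length $r$ from $i$. Let $j$ be its endpoint. The walk is a path except with probability $Kr^2/n$. We claim that, for $t\le n^{1/4}$,

$$\mathbb E\big[A_t(i,j)-\mathbf 1_{\{t=r\}}\,;\ \mu\text{ is a path}\big]\le Kb^t/n.\tag{13}$$

To see this, reveal $\mu$, and then an independent uniform non-backtracking walk $\mu'$ of length $t$ from $i$. It suffices to show that $\mu'\neq\mu$ ends at $j$ with probability at most $K/n$. This is impossible without a collision. Two or more collisions have probability at most $K(t(t+r)/n)^2\le K/n$.

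Suppose there is exactly one collision, and that $h$ steps remain after it. Just before it, the revealed graph is a tree with at most three leaves. Just after it, the revealed graph is unicyclic, and $\mu'$ must stay inside that graph to end at $j$. The player hit must therefore be within tree distance $h$ of $j$ or of the tip of $\mu'$. There are at most $K(h+1)$ such players.

A unicyclic graph has at most two non-backtracking walks of a given length between two given nodes. Each continuation has probability $b^{-h}$. The total probability is at most $\sum_hK(h+1)b^{-h}/n\le K/n$, which proves (13).

Let $\mathcal U$ be the event that $\mu$ is the unique shortest path from $i$ to $j$. Summing (13) over $t\le r$ gives $\mathbb P(\mathcal U)\to1$. On $\mathcal U$, the terms $t\le r$ in Theorem 2 add up to $n\kappa_r$.

By (i) and (13), the terms $r<t\le n^{1/4}$ have total absolute mean at most $K/r$ on $\mathcal U$. This is $o(1+nr^{-2}b^{-r})$, since $r\to\infty$ along any subsequence on which $nr^{-2}b^{-r}$ stays bounded.

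For a fixed pair, the terms $t>n^{1/4}$ and the error in Theorem 2 have absolute mean at most $Kn^{-1/200}$. Given $\Gamma$, an ordered pair is selected together with $\mathcal U$ with probability at most $1/(ndb^{r-1})$. So their absolute mean on $\mathcal U$ is at most $Kn^{1-1/200}b^{-r}=o(nr^{-2}b^{-r})$.

By Markov's inequality, almost all of the $ndb^{r-1}$ walks satisfy both $\mathcal U$ and the stated estimate. These walks give distinct ordered pairs at distance $r$, and there are at most $ndb^{r-1}$ such pairs. ∎

**Corollary 1.** *Under the assumptions of Theorem 3, put $r^*=\log_bn-2\log_b\log_bn$. There are constants $r_0$ and $K$ such that, for every sequence $r=r(n)$:*

*(i) almost all adjacent pairs are complements, with interaction $(\kappa_1+o(1))n$;*

*(ii) if $r_0\le r\le r^*-K$, almost all pairs at distance $r$ are substitutes;*

*(iii) if $r\ge r^*+K$ and $b^r=o(n)$, almost all pairs at distance $r$ are complements and have positive network-induced interaction;*

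*(iv) almost all pairs of players have interaction $J+o(1)$, and hence positive network-induced interaction.*

*For the messages game we may take $r_0=2$ if $d\ge4$, and $r_0=3$ if $d=3$.*

*Proof.* The quantity $nr^{-2}b^{-r}$ decreases in $r$. It is at least $b^K$ at $r^*-K$, and at most $(1+o(1))b^{-K}$ at $r^*+K$. Thus (i)–(iii) follow from Theorem 3, and (iv) follows from Theorem 1. ∎

The three cases in the proof of Theorem 2 explain this pattern. Two nearby players are complements when one needs the other to reach the giant cluster. They are substitutes when they offer alternative routes to the players between them, and this effect grows with the length of the path. Distant players interact only through the size of the giant cluster, which both enlarge.

**Example 1.** Consider the messages game on a random cubic graph. Here $p=1/(1+q)$ and $\theta'=1+3q^2+2q^3$. The integrals are elementary, and Table 1 gives their values. The unrestricted interaction of every pair is 2.

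*Table 1: Leading term of the MII in the messages game, $d=3$.*

| Pair | Myerson interaction |
|---|---|
| Distance 1 | $(8\ln2-77/15)\,n\approx0.412\,n$ |
| Distance 2 | $(12\ln2-83/10)\,n\approx0.018\,n$ |
| Distance 3 | $(83/15-8\ln2)\,n\approx-0.012\,n$ |
| Distance $r\to\infty$, with $r^*-r\to\infty$ | $-48\,n/(r^22^r)$ |
| Typical pair | $28/5$ |

A typical pair thus has 2.8 times its unrestricted interaction, although by Proposition 3 the average over all pairs remains 2. For general degrees in $[3,D]$, the limiting integral in Theorem 1 has mean $2\int_{p_c}^1\theta'^2\,dp$. By the Cauchy–Schwarz inequality, this is at least $2/(1-p_c)>2$.

**Example 2.** Consider a market with $n/2$ buyers and $n/2$ sellers, in which $v(S)$ is the number of buyer–seller pairs in $S$. This is a smooth game with $g(x_1,x_2)=x_1x_2$, and two buyers have no intrinsic interaction. On a random $d$-regular graph, the limiting integral of Theorem 1 for two buyers has mean

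$$\frac12\int_{p_c}^1\big(\theta'^2-(1-q^d)^2\big)\,dp>0,$$

where $\theta$ is the scalar curve of Section 3.4. This interaction is due entirely to the network, since each buyer brokers sellers for the other.

## 5 Conclusions

For smooth games on random graphs with degrees in $[3,D]$, the Myerson interaction of a typical pair obeys a diagonal formula along the percolation curve. The same holds for typical coalitions of size $k$ in $k$-flat games. For symmetric games on random regular graphs, the whole pairwise matrix is asymptotically a constant plus an explicit series in non-backtracking walks.

When $g''>0$, this series shows that interaction is not a measure of proximity. Apart from neighbours and a bounded range of short distances, a negative interaction is typical of pairs that are unusually close. Applications to link formation or community detection should take this into account.

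Some questions remain open. The flatness condition is a real restriction for $k\ge3$, and it excludes three-player interactions in the messages game. Without it, our bound on the critical window does not apply. We have also not treated unbounded degrees or deterministic graphs, and we have not optimised the exponent in Theorem 2.

## Appendix A Cluster estimates

**Proof of Lemma 1.** Explore from one or two players, conditioned to be present. A half-edge is *active* if it is unpaired and belongs to a discovered present player. Each step pairs an active half-edge with a uniformly chosen other unpaired half-edge, and reveals the state of its owner.

The process stops at a time $\tau$, equal to the number of edges meeting the explored clusters. For a single cluster, $\tau(C)\ge|C|$, because all degrees are at least 3. For two distinct clusters, $\tau$ is the sum of their individual times.

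After $t$ steps, let $U_t^j$ be the number of unrevealed players of degree $j$. Let $B_t$ be the number of unpaired half-edges of revealed absent players, plus $(1-p)\sum_jjU^j_t$. The number of active half-edges is

$$Q_t=M-2t-B_t-p\sum_jjU_t^j.$$

For $t<\tau$, conditionally on the past,

$$\mathbb E\,U^j_{t+1}=\Big(1-\frac j{M-2t-1}\Big)U_t^j,\qquad\mathbb E\,B_{t+1}=\Big(1-\frac1{M-2t-1}\Big)B_t.$$

Put $x_t=(1-2t/M)^{1/2}$ and $t_*=\lfloor15M/32\rfloor\ge n$. For $t\le t_*$ we have $x_t\ge1/4$, and the product of the first $t$ factors for $U^j$ is $x_t^j(1+O(1/n))$. The same holds for $B$ with $j=1$. Dividing by these products and stopping at $\tau$ gives martingales with bounded increments.

On $\{\tau\ge t\}$, therefore, $Q_t$ equals

$$Mx_t\big(x_t-(1-p)-p\varphi(x_t)\big)=Mx_t(1-x_t)H(t),\qquad H(t):=p\psi(x_t)-1,$$

up to $O(1)$ and a bounded linear combination of the centred martingales. Since $Mx_t(1-x_t)\ge2t/5$, Azuma's inequality gives, for $t\le t_*$,

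$$\mathbb P(\tau=t)\le Ke^{-ctH(t)^2},\qquad\text{and}\qquad\mathbb P(\tau\ge t)\le Ke^{-ctH(t)^2}\ \text{ if }H(t)<0.\tag{14}$$

For (i) we may assume $t\le n$, and we distinguish three cases.

**Case 1: $p\le p_c/2$.** Then $H\le-1/2$, and (14) applies directly.

**Case 2: $p\ge3/5$.** For $u\le M/4$ we have $H(u)\ge\frac35(1+2^{-1/2})-1>0$. Of two distinct clusters, one has $\tau\le M/4$. Sum (14) over $t\le u\le M/4$.

**Case 3: $p_c/2\le p\le3/5$.** The bound $\psi(x)\le(1-x)^{-1}$ gives $H(t_*)\le-1/10$. So $\tau\ge t_*$ has probability at most $Ke^{-cn}$. On $[0,t_*]$ we have $-K/n\le H'\le-c/n$, and $H(0)=p/p_c-1$.

Let $s\ge t$ be the smaller of the two individual times, and let $s'\ge2s$ be their sum. We may assume $s'<t_*$. Put $H_*=\max\{|H(s)|,|H(s')|\}$. Then

$$H_*\ge c(s'-s)/n\ge cs/n,\qquad|p-p_c|\le|H(s)|+Ks/n\le KH_*.$$

As $s\ge\varepsilon^{-2}$, it follows that $H_*\ge c\varepsilon$. Thus the exploration from $x$, from $y$, or from both stops at a time $u\in[t,t_*]$ with $|H(u)|\ge c\varepsilon$. Summing (14) over $u$ proves (i).

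For (ii), if $K_0$ is large and $K_0\varepsilon n\le t\le n$, then $H(\lceil t\rceil)\le-ct/n$. Apply (14) again. ∎

**Proof of Lemma 2.** Let $x_0,\dots,x_h$ be independent uniform players, and put $Z_l=|C(x_l)|$. Let $\mathcal D$ be the event that their clusters are nonempty and distinct, and that $Z_0$ is maximal. The expectation to be bounded is

$$\mathbb E\Big[\prod_l(Z_l/n)^{t_l-1};\ \mathcal D\Big].$$

Put $\lambda=\varepsilon^{-\gamma}$, where $\gamma\in(0,1/2)$ will be chosen small. Let $\mathcal G$ be the event that $Z_0\le K_0\lambda\varepsilon n$ and that $Z_l\le\lambda\varepsilon^{-2}$ for all $l\ge1$.

The integrand is at most $n^{-\sigma}(\max_{l\ge1}Z_l)^\sigma$, read as 1 if $h=0$. By both parts of Lemma 1, and since $\Lambda\ge1$, the event $\mathcal D\setminus\mathcal G$ contributes at most $Kn^{-\sigma}\varepsilon^{-K}e^{-c\lambda}$. This is within the required bound, because $e^{-c\lambda}$ is smaller than every power of $\varepsilon$.

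Next fix integers $1\le u_l\le\lceil\lambda\varepsilon^{-2}\rceil$. Explore the clusters in turn, stopping the $l$-th exploration when it has found $u_l$ present players. Abandon the process if two of the clusters meet. At most $K\lambda\varepsilon^{-2}$ steps are used, and this is both $o(n)$ and at most $K\lambda\varepsilon n$.

Conditionally on the past, each exploration is therefore dominated by the exploration of at most $D$ branches with a parameter $p'\le\min\{3/4,\ p+K\lambda\varepsilon\}$. By (4),

$$\mathbb P(\mathcal D,\ Z_l\ge u_l\text{ for all }l)\le\prod_lK\big(\lambda\varepsilon+u_l^{-1/2}\big).$$

Put $\bar Z_l=\min\{Z_l,\lambda\varepsilon^{-2}\}$. Summing over the $u_l$ gives

$$\mathbb E\Big[\prod_l\bar Z_l;\ \mathcal D\Big]\le(K\lambda^2/\varepsilon)^{h+1}.$$

On $\mathcal G$ we have

$$Z_l^{t_l-1}\le(\lambda\varepsilon^{-2})^{t_l-2}\bar Z_l\quad(l\ge1),\qquad(Z_0/n)^{t_0-1}\le K(\lambda\varepsilon)^{t_0-2}\varepsilon^3\bar Z_0.$$

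Up to a constant and a fixed power of $\lambda$, the index $0$ thus contributes $\varepsilon^{t_0}$, and each index $l\ge1$ contributes $n^{1-t_l}\varepsilon^{3-2t_l}=\varepsilon^{t_l}\Lambda^{1-t_l}$. Choose $\gamma$ so small that this power of $\lambda$ is at most $\varepsilon^{-1/2}$. ∎
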